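# Ballistic maneuvering of smooth planar formations by rotating the gains of the complex Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** In complex-Laplacian formation control, planar single integrators move along weighted sums of relative positions, with no memory, no exchange of states and no common compass. For Hermitian designs with bounded positive gains, the shape error decays at a rate no better than the spectral gap $\lambda$, which is of order $N^{-2}$ for a regular polygon of radius $N$. We remove this barrier by letting some agents turn their control action almost a right angle to the left, and the others almost a right angle to the right. For every graph with symmetric positive weights, and for every positive semidefinite complex Laplacian on a bipartite graph, constant gains of this kind give the rate $\sqrt\lambda/7$ with overshoot at most two. No controller with the same speed bound and overshoot is faster by more than a universal factor. We then design the maneuvers. For every smooth Jordan curve, a leaderless ring with a large even number of agents converges globally to that shape at a rate of order $1/N$. It does so while executing any commanded translation, rotation and scaling whose speed is below a constant independent of $N$ and whose acceleration is below that constant divided by $N$. The weights stay bounded, and the orders of the rate and of the speed are optimal. The gains come from the Riemann map of the curve. The same orders hold, with a polynomial prefactor, when the ring is filled with a uniformly Delaunay mesh. The price is a phase margin that shrinks with the size of the formation.

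## 1 Introduction

Complex Laplacians stabilize planar formations with very little equipment. Each agent measures a few relative positions in its own frame, and applies a fixed rotation and scaling to each of them [1]. Garcia de Marina [2] showed that a modification of these weights makes the whole formation translate, rotate and scale without leaders. That technique was later extended to affine formations [3]. Other designs use leaders [4], or internal phases that the agents exchange [5].

These methods are meant for swarms, so it matters how they scale. Let the neighbors be about one unit apart, let the weights be bounded, and let the formation have radius $N$. For the regular polygons of [2], errors diffuse, and the time constant is of order $N^2$. Moreover, the motion is treated in [2] as a perturbation, which must be small with respect to a Lyapunov matrix whose norm is at least this time constant. Kinematics alone would allow a time constant of order $N$ and a speed of order one. We call a law *ballistic* if it attains these two orders.

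In this paper, we show that manipulating the complex Laplacian suffices to be ballistic. The diagonal gains, which serve in [1,2] to obtain stability, are placed close to the imaginary axis with both signs. Neighbors of opposite signs then act together as a particle with inertia, and errors travel as waves. There are three results.

1. For every graph with symmetric positive weights, and for two families of positive semidefinite complex Laplacians, constant gains raise the rate from the spectral gap $\lambda$ to order $\sqrt\lambda$ (Theorem 5). This order is optimal (Proposition 2).
2. For every smooth Jordan curve, a leaderless ring with a large even number of agents is ballistic under time-varying commands with acceleration $O(1/N)$ (Theorem 9). Each agent has two neighbors, and both orders are optimal (Proposition 10).
3. The agents inside the ring can follow with the same orders, on any graph that admits symmetric positive barycentric weights depending regularly on the shape (Theorem 11 and Corollary 12).

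Optimizing symmetric weights [6,7] improves $\lambda$, but the rate remains $\lambda$. Square-root acceleration is known for agents with memory [8,9], and waves are known in arrays of second-order agents [10]. Asymmetric weights accelerate plain consensus [11], but they change the Laplacian, whose kernel must here encode a shape. Rotated control actions have been studied as a disturbance [12]. The closest idea known to us is Young's successive over-relaxation [13], which gains a square root by updating the nodes in turns. Theorem 5 is a time-invariant counterpart that needs no schedule. Acceleration by skew-symmetric terms appears in [14], the cross terms in our Lyapunov functions follow the method of hypocoercivity [15], and Lemma 6 uses Gasymov's observation that one-sided Fourier coefficients do not move a periodic spectrum [16]. We know of no earlier ballistic law for memoryless, compass-free formations of general shape.

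Section 2 fixes the notation and defines the maneuvers. Section 3 gives the dynamics and two limits on the rate. Section 4 introduces the rotated gains, and Section 5 uses them to maneuver. Section 6 discusses applications and costs, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and graph theory

We identify the plane with $\mathbb C$ and write $\iota$ for the imaginary unit. For a Hermitian positive semidefinite matrix $A$, we set $\|x\|_A^2=x^HAx$. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected, and $\mathcal N_i$ is the set of neighbors of $i$. Weights $\omega_{ij}\in\mathbb C$ define the complex Laplacian
$$(Lx)_i=\sum_{j\in\mathcal N_i}\omega_{ij}(x_i-x_j).$$
Sometimes a set of agents is declared to be *anchors*, and the rest are *followers*. The *grounded* Laplacian is then the principal submatrix of the followers, and its vectors are extended by zero to the anchors.

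### 2.2 Frameworks and desired shape

Agent $i$ is at $p_i\in\mathbb C$, and $z_{ij}=p_i-p_j$. A reference configuration $p^*$, contained in the disc of radius $N\ge1$ around the origin, defines the desired shape
$$\mathcal S=\{c_1\mathbf 1+c_2p^*:\ c_1,c_2\in\mathbb C\}.$$

**Definition 1.** A *command* is a pair of $C^1$ functions $v(t),\kappa(t)\in\mathbb C$. It assigns to agent $i$ the velocity $v_i^*=v+\kappa p_i^*$. An *exact maneuver* is a curve $q(t)=c_1(t)\mathbf 1+c_2(t)p^*$ with $\dot c_1=vc_2$ and $\dot c_2=\kappa c_2$, so that $\dot q_i=c_2v_i^*$. The command is *$\eta$-admissible* if, at all times,
$$|v|+N|\kappa|\le\eta,\qquad |\dot v|+N|\dot\kappa|\le\eta/N .$$

Here $v$ is the translational velocity in the frame of the formation, $\operatorname{Re}\kappa$ is the scaling rate, and $\operatorname{Im}\kappa$ is the angular speed. As in [2], all the agents know the command.

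## 3 Agents' dynamics and shape stabilization

The agents are single integrators with the control law
$$\dot p_i=-\sum_{j\in\mathcal N_i}\tilde\omega_{ij}(t)\,z_{ij},\tag{1}$$
whose weights do not depend on the state. This law can be run in arbitrarily rotated local frames. It *implements* a command if $-\sum_j\tilde\omega_{ij}z^*_{ij}=v_i^*$ for all $i$. In that case every exact maneuver solves (1). Since multiplying the weights by a constant rescales time, we always require the row sums $\sum_j|\tilde\omega_{ij}|$ to be bounded independently of $N$.

We start with formations at rest. In this section and the next, $L$ is a Hermitian positive semidefinite matrix whose diagonal $D=\operatorname{diag}\{d_i\}$ is positive, and $\lambda$ is the smallest nonzero eigenvalue of $D^{-1}L$. The shape error is $\|p\|_L$. For a grounded Laplacian, $p$ stands for the deviation from the equilibrium. The law of [1] is
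$$\dot p=-KLp,\qquad K=\operatorname{diag}\{k_i\},\qquad 0<|k_i|\le1/d_i.\tag{2}$$
It satisfies $\|\dot p\|_D\le\sqrt{\lambda_{\max}}\,\|p\|_L$, where $\lambda_{\max}$ is the largest eigenvalue of $D^{-1}L$.

**Proposition 2.** *Suppose that a controller achieves $\|p(t)\|_L\le Ce^{-rt}\|p(0)\|_L$ from every initial state, with $r>0$.*

1. *If $\|\dot p\|_D\le g\|p\|_L$ along its trajectories, then $r\le Cg\sqrt\lambda$. The controller may be nonlinear, dynamic and centralized.*
2. *If it is (2) with $|\arg k_i|\le\varphi<\pi/2$, then $r\le C\lambda/\cos\varphi$.*

*Proof.* Start at an eigenvector $x$ for $\lambda$ with $\|x\|_L=1$. In both cases $\dot p$ is integrable, so $p(t)$ tends to some $p_\infty\in\ker L$. Let $e=x-p_\infty$. Then $\|e\|_L=1$, and $\|e\|_D^2\ge\|x\|_D^2=1/\lambda$ because $x$ is $D$-orthogonal to $\ker L$.

In the first case, $\|e\|_D\le\int_0^\infty\|\dot p\|_D\,dt\le gC/r$. In the second case $K^{-1}e=\int_0^\infty Lp\,dt$, so
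$$\cos\varphi\,\|e\|_D^2\le\operatorname{Re}\,e^HK^{-1}e\le C/r.\qquad\square$$

Hence the best possible order is $\sqrt\lambda$, and positive gains cannot reach it.

## 4 Modified Laplacian matrix

We keep $L$ and modify only $K$.

**Definition 3.** A real matrix $S=\operatorname{diag}\{s_i\}$ is *$b$-neutral* for $L$ if $|s_i|\ge d_i$ for all $i$ and
$$|x^HSx|\le b\,\|x\|_D\|x\|_L\qquad\text{for all }x.\tag{3}$$

The $s_i$ are charges that cancel on configurations with a small shape error. They can often be found locally.

**Lemma 4.**

*(a) Let $L$ be the Laplacian, grounded or not, of any graph with weights $a_{ij}=a_{ji}>0$. Choose signs $\xi_i=\pm1$ such that no single flip increases the weight of the edges with $\xi_i\ne\xi_j$. Then*
$$s_i=\sum_{j\in\mathcal N_i}a_{ij}(\xi_i-\xi_j)\tag{4}$$
*defines a $2\sqrt2$-neutral matrix.*

*(b) Let the graph be bipartite, with sides $\xi_i=\pm1$, and let $L$ be any Hermitian positive semidefinite matrix supported on it. Then $s_i=\xi_id_i$ defines a $\sqrt2$-neutral matrix.*

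*(c) Let $\mathcal V$ be partitioned into clusters $\mathcal C$ such that, for all $x$,*
$$\sum_{\mathcal C}\min_{c_1,c_2}\sum_{i\in\mathcal C}d_i|x_i-c_1-c_2p_i^*|^2\le b_1^2\|x\|_L^2 .$$
*Suppose that $d_i\le|s_i|\le b_2d_i$, and that $\sum s_i=\sum s_ip_i^*=\sum s_i|p_i^*|^2=0$ on each cluster. Then $S$ is $2b_1b_2$-neutral.*

*Proof.* (a) The edges from $i$ to agents of the opposite sign carry at least half of $d_i$. Thus $d_i\le|s_i|\le2d_i$. Summing over edges and using the Cauchy–Schwarz inequality,
$$|x^HSx|=\Big|\sum_{\{i,j\}}a_{ij}(\xi_i-\xi_j)(|x_i|^2-|x_j|^2)\Big|\le2\sum_{\{i,j\}}a_{ij}|x_i-x_j|(|x_i|+|x_j|)\le2\sqrt2\,\|x\|_L\|x\|_D .$$

(b) With $\Xi=\operatorname{diag}\{\xi_i\}$ we have $L+\Xi L\Xi=2D$. Hence $x^HSx=\operatorname{Re}(\Xi x)^HLx$ and $\|\Xi x\|_L\le\sqrt2\|x\|_D$.

(c) Let $q$ consist of the best fits $c_1+c_2p_i^*$ on the clusters. Then $q^HSq=0$ and $\|q\|_D\le\|x\|_D$. Therefore $|x^HSx|=|\operatorname{Re}(x-q)^HS(x+q)|\le b_2\cdot b_1\|x\|_L\cdot2\|x\|_D$. $\square$

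The signs in (a) are reached by flipping one agent at a time. The three equations in (c) have a solution without zero entries on any five points of which no four lie on a circle or a line.

**Theorem 5.** *Let $S$ be $b$-neutral for $L$, and choose*
$$k_i=\frac1{\delta d_i+\iota s_i},\qquad\delta=b\sqrt\lambda .\tag{5}$$
*Then $|k_i|\le1/d_i$. Every solution of (2) converges to a point of $\ker L$, the error $\|p(t)\|_L$ never increases, and*
$$\|p(t)\|_L\le2\exp\Big(-\frac{4\sqrt\lambda}{9b}\,t\Big)\|p(0)\|_L .$$
*In cases (a) and (b) of Lemma 4, the rate is at least $\sqrt\lambda/7$.*

We use the following theorem of Okubo and Ando [17]. If the numerical range of a matrix $R$ lies in a closed disc and $F$ is holomorphic near that disc, then $\|F(R)\|$ is at most twice the maximum of $|F|$ on the disc.

*Proof.* Since $Lp=-K^{-1}\dot p$, we have $\frac d{dt}\|p\|_L^2=-2\delta\|\dot p\|_D^2\le0$.

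Let $\mathcal X$ be the range of $KL$, that is, $\mathcal X=\{e:\ q^HK^{-1}e=0\text{ for all }q\in\ker L\}$. Since $\operatorname{Re}q^HK^{-1}q>0$ for $q\neq0$, the state space is $\ker L\oplus\mathcal X$. On $\mathcal X$, the form $x^HLy$ is an inner product, and $KL$ has an inverse $R$ with $LRe=K^{-1}e$. The numerical range of $R$ thus consists of the numbers
$$\nu=e^HK^{-1}e=\delta\|e\|_D^2+\iota\,e^HSe,\qquad e\in\mathcal X,\ \|e\|_L=1 .$$

Let $q$ be the $D$-orthogonal projection of such an $e$ onto $\ker L$. By (3), $q^HSq=0$. Applying (3) to $e+wq$, with $w\in\mathbb C$ and $|w|\to\infty$, gives $2|q^HSe|\le b\|q\|_D$. On the other hand, $q^HK^{-1}e=0$ gives $\delta\|q\|_D^2=|q^HSe|$. Hence $\|q\|_D\le b/(2\delta)$, and
$$\|e\|_D^2\le\frac1\lambda+\frac{b^2}{4\delta^2}=\frac5{4\lambda}.$$
Using (3) once more,
$$\operatorname{Re}\frac1\nu\ge\frac{\delta}{\delta^2\|e\|_D^2+b^2}\ge\frac{4\sqrt\lambda}{9b}=:r_0 .$$
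For $0<r<r_0$, the numerical range is a compact subset of the open disc $\{\operatorname{Re}(1/\nu)>r\}$. The Okubo–Ando theorem with $F(\nu)=e^{-t/\nu}$ gives $\|e^{-tKL}\|\le2e^{-rt}$ on $\mathcal X$. Now let $r\to r_0$. $\square$

In cases (a) and (b) we have $\lambda_{\max}\le2$. By Proposition 2, no controller with the same speed bound and overshoot has a rate above $2\sqrt{2\lambda}$.

## 5 Shape maneuvering

A waving formation is only lightly damped, so a motion of speed one cannot be added to it as a generic perturbation. We design the motion parameters so that, to leading order, they conserve an energy.

### 5.1 Motion parameters design for a leaderless ring

Let $\gamma:\mathbb R/2\pi\mathbb Z\to\mathbb C$ be a $C^\infty$ counterclockwise Jordan curve with $\gamma'\ne0$. For even $n$, set
$$\epsilon=2\pi/n,\qquad p_j^*=\gamma(j\epsilon)/\epsilon,\qquad N=\max|\gamma|/\epsilon .$$
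Agent $j\in\mathbb Z/n\mathbb Z$ senses the agents $j\pm1$. For a function $\psi(\sigma)$ on the circle, we write $\psi_j=\psi(j\epsilon)$. Let $(\nabla x)_j=x_{j+1}-x_j$, and define
$$z=\nabla p,\qquad z^*=\nabla p^*,\qquad y_j=z_j/z_j^* .$$
Then $p\in\mathcal S$ exactly when $y$ is constant. In this subsection, $\|x\|^2=\frac1n\sum_j|x_j|^2$ and
$$\|x\|_*^2=\|\nabla x\|^2+\epsilon^2\|x\|^2 .$$

Let $\Phi$ be a Riemann map from the unit disc onto the interior of $\gamma$. By the Kellogg–Warschawski theorem, $\Phi$ extends smoothly to the closed disc with $\Phi'\neq0$ [18, Theorems 3.5 and 3.6]. Hence $\gamma(\sigma)=\Phi(e^{\iota\vartheta(\sigma)})$ with $\vartheta$ smooth and $\vartheta'>0$. Define
$$h=\frac1{\vartheta'},\qquad\alpha=\frac{v+\kappa\gamma/\epsilon}{2\gamma'},\qquad\tilde h=\sqrt{h^2-\alpha^2}.$$
For an $\eta$-admissible command, $\alpha$ and each of its $\sigma$-derivatives are $O(\eta)$, and $\dot\alpha=O(\eta\epsilon)$. We take $\eta$ small and use the principal root. With a constant $\beta\ge1$, the control law is
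$$\dot p_j=\gamma_j'\Big[\big((-1)^j\iota\tilde h_j+\beta\epsilon\big)(y_j-y_{j-1})+\alpha_j(y_j+y_{j-1})\Big].\tag{6}$$
This is of the form (1), with row sums bounded independently of $n$. It implements the command, because $2\gamma_j'\alpha_j=v_j^*$.

The slow modes of (6) will be governed by the operator $\mathcal A\psi=-h^2\gamma'(\psi'/\gamma')'$ on periodic functions. It is not self-adjoint, but the choice of $h$ makes it triangular.

**Lemma 6.** *The eigenvalues of $\mathcal A$ belong to $\{m(m-1):m\in\mathbb Z\}$. The root space of $0$ is $\mathcal Y_0=\operatorname{span}\{1,\gamma\}$. The root functions are smooth and span a dense subspace of $L^2$. The bilinear form $\int\psi\chi\,d\sigma/(h^2\gamma')$ is nondegenerate on $\mathcal Y_0$.*

*Proof.* In the variable $\vartheta$, with $\zeta=e^{\iota\vartheta}$ and $\partial=\partial_\vartheta$,
$$\mathcal A=\mathcal A_0+\iota G\partial,\qquad\mathcal A_0=-\partial^2+\iota\partial,\qquad G=\zeta\Phi''(\zeta)/\Phi'(\zeta).$$
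Here $\mathcal A_0\zeta^m=m(m-1)\zeta^m$, and $G$ has only strictly positive frequencies. Consider $\mathcal A_s=\mathcal A_0+s\iota G\partial$ for $s\in[0,1]$. These operators have compact resolvent and smooth root functions.

Let $\mathcal A_s\psi=\mu\psi$ with $\psi\ne0$, and let $\psi_-$ be the part of $\psi$ with frequencies at most $-m_0$. Since $G$ raises frequencies,
$$\|(\mathcal A_0-\mu)\psi_-\|_{L^2}\le\max|G|\,\|\partial\psi_-\|_{L^2}.$$
For large $m_0$, the left side is at least $\frac{m_0}2\|\partial\psi_-\|_{L^2}$, so $\psi_-=0$. Thus $\psi$ has a lowest frequency $m$, and its coefficient gives $\mu=m(m-1)$.

The Riesz projection of $\mathcal A_s$ for the circle $|\mu|=1$ is therefore continuous in $s$. Its rank is two at $s=0$, hence also at $s=1$, and $\mathcal A1=\mathcal A\gamma=0$.

Keldysh's theorem [19, Ch. V, §10] states that $\mathcal H+\mathcal T$ has a complete system of root vectors if $\mathcal H$ is self-adjoint, $\mathcal H^{-1}$ is of trace class, and $\mathcal T\mathcal H^{-1}$ is compact. It applies to $\mathcal H=\mathcal A_0+1$ and $\mathcal T=\iota G\partial$.

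Finally, $d\sigma/(h^2\gamma')=d\vartheta/(\iota\zeta\Phi')$. By the mean value property, $\Phi-\Phi(0)$ pairs to $0$ with itself and to $2\pi/\iota$ with $1$. So the Gram determinant is not zero. $\square$

From now on, $\tau=\epsilon t$ and $f=\epsilon p$. Thus $df/d\tau=\dot p$ and $\|p\|_*^2=\|z\|^2+\|f\|^2$. All constants are independent of $n$, of $\eta$ and of the command.

**Lemma 7.** *There is $\beta\ge1$, depending only on $\gamma$, with the following property. For small $\epsilon$ and $\eta$, there is a time-dependent quadratic form $V$ with $\|p\|_*^2/C\le V\le C\|p\|_*^2$ such that, along (6),*
$$\frac{dV}{d\tau}\le-\|z\|^2+C_3\|f\|^2 .\tag{7}$$

*Proof.* Assume $\beta(\epsilon+\eta)\le1$. Until $\beta$ is fixed, the constants do not depend on it. Put $P_j=\alpha_j+(-1)^j\iota\tilde h_j$. Then
$$P_j=(-1)^j\iota h_j+O(\eta),\qquad P_jP_{j+1}=h_j^2+O(\epsilon).\tag{8}$$
Since $z_j^*$ and $z_{j-1}^*$ equal $\gamma_j'+O(\epsilon)$, the law (6) reads
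$$\dot p_j=P_jz_j+P_{j-1}z_{j-1}+\beta\epsilon(z_j-z_{j-1})+\epsilon w_j,\qquad\|w\|\le C\|z\|.\tag{9}$$
Consequently,
$$\dot z_j=P_{j+1}z_{j+1}-P_{j-1}z_{j-1}+\beta\epsilon(z_{j+1}-2z_j+z_{j-1})+\epsilon(\nabla w)_j .$$

Consider the energy $E=\frac1n\sum|P_j||z_j|^2$. The first two terms of $\dot z_j$ contribute to $\dot E$ the amount
$$\frac2n\operatorname{Re}\sum_j\frac{|P_j|}{P_j}\big(P_jP_{j+1}-|P_jP_{j+1}|\big)\bar z_jz_{j+1},$$
which is $O(\epsilon)\|z\|^2$ by (8). This cancellation is the purpose of $\tilde h$. We sum the third term by parts, using $|P_{j+1}|-|P_j|=O(\epsilon+\eta)$ and $|P_j|\ge h_{\min}/2$. Since also $d|P_j|/d\tau=O(\eta)$, we obtain
$$\frac{dE}{d\tau}\le-\beta h_{\min}\|\nabla z\|^2+C_1\|z\|^2 .\tag{10}$$

Next, let $F=\frac1n\operatorname{Im}\sum(-1)^j\bar f_jz_j=\frac\epsilon n\operatorname{Im}\sum(-1)^j\bar p_jp_{j+1}$. Shifting indices, and then using (9),
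$$\frac{dF}{d\tau}=-\frac1n\operatorname{Im}\sum_j(-1)^j(\bar p_{j+1}+\bar p_{j-1})\dot p_j=\frac1n\operatorname{Im}\sum_j(-1)^jP_jz_j(\bar z_{j+1}+\bar z_{j-1})+O(\beta\|f\|\|z\|).$$
We have $z_{j+1}+z_{j-1}=2z_j+(\nabla z)_j-(\nabla z)_{j-1}$. Therefore, by (8) and Young's inequality, for small $\eta$,
$$\frac{dF}{d\tau}\ge h_{\min}\|z\|^2-C_2\|\nabla z\|^2-C\beta\|f\|\|z\|.\tag{11}$$

Fix $\theta=(C_1+2)/h_{\min}$ and $\beta=\max\{1,\theta C_2/h_{\min}\}$. Let $V=E-\theta F+\Theta\|f\|^2$. Since $|F|\le\|f\|\|z\|$, a large constant $\Theta$ makes $V$ equivalent to $\|p\|_*^2$. By (9), $d\|f\|^2/d\tau\le C\|f\|\|z\|$. Together with (10) and (11), this gives $dV/d\tau\le-2\|z\|^2+C\|f\|\|z\|$, which implies (7). $\square$

We keep this $\beta$. To control the term $\|f\|^2$ in (7), we test the state against smooth functions $\psi$:
$$X(\psi)=\frac1n\sum_j\frac{\psi_jf_j}{h_j^2\gamma_j'},\qquad Y(\psi)=\frac\iota n\sum_j(-1)^j\frac{\psi_j}{h_j}(y_j-y_{j-1}).$$

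**Lemma 8.** *For each smooth $\psi$, up to errors bounded by $C_\psi(\epsilon+\eta)\|p\|_*$,*
$$\frac{dX(\psi)}{d\tau}=Y(\psi),\qquad\frac{dY(\psi)}{d\tau}=-4\beta Y(\psi)-4X(\mathcal A\psi).\tag{12}$$

*Proof.* The first equation follows from (6), since $\tilde h=h+O(\eta)$.

For the second, let $\chi=\psi/h$ and $\varrho_j=(\chi_j+\chi_{j+1})/z_j^*$. Two summations by parts give
$$Y(\psi)=-\frac\iota n\sum_j(-1)^j(\varrho_j+\varrho_{j-1})p_j .$$
Expanding around the midpoints of the two edges, $\varrho_j+\varrho_{j-1}=4\chi_j/\gamma_j'+O(\epsilon^2)$. Hence, up to $O(\epsilon\|z\|)$,
$$\frac{dY(\psi)}{d\tau}=-\frac{4\iota}{n\epsilon}\sum_j\chi_j\Big[\iota\tilde h_j(y_j-y_{j-1})+\beta\epsilon(-1)^j(y_j-y_{j-1})+(-1)^j\alpha_j(y_j+y_{j-1})\Big].$$
The second term equals $-4\beta Y(\psi)$. The third equals $\frac{4\iota}{n\epsilon}\sum(-1)^j(\nabla(\chi\alpha))_jy_j$, which is $O(\eta\|z\|)$. For the first, note that $\chi\tilde h=\psi+O(\eta)$ in $C^1$. Up to the stated error, it equals
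$$-\frac4{n\epsilon}\sum_j(\nabla\psi)_jy_j\simeq-\frac4n\sum_j\Big(\frac{\psi'}{\gamma'}\Big)_jz_j\simeq\frac4n\sum_j\Big(\frac{\psi'}{\gamma'}\Big)'_jf_j=-4X(\mathcal A\psi).\qquad\square$$

Equation (12) is the weak form of a damped wave equation, although the agents are of first order. We can now prove the main result.

**Theorem 9.** *For every $C^\infty$ counterclockwise Jordan curve $\gamma$ with $\gamma'\ne0$, there are positive constants $\beta,\eta,r,C,n_0$ with the following property. For every even $n\ge n_0$, every $\eta$-admissible command and every initial state, the solution of (6) satisfies*
$$\|p(t)-q(t)\|_*\le Ce^{-rt/N}\min_{q_0\in\mathcal S}\|p(0)-q_0\|_*\qquad(t\ge0)\tag{13}$$
*for an exact maneuver $q(t)$.*

*Proof. Step 1: finitely many moments suffice.* Let $\hat f_m=\frac1n\sum f_je^{-\iota mj\epsilon}$. By Parseval's identity, for $m_0<n/2$,
$$\|f\|^2\le\sum_{|m|\le m_0}|\hat f_m|^2+C\|z\|^2/m_0^2 .$$
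By Lemma 6, we can approximate each function $h^2\gamma'e^{-\iota m\sigma}$, $|m|\le m_0$, in $L^2$ by a combination $\psi^{(m)}$ of root functions. By the Cauchy–Schwarz inequality and the convergence of Riemann sums, we can arrange that $\sum_m|\hat f_m-X(\psi^{(m)})|^2\le\|f\|^2/4$ for all large $n$. Then
$$\|f\|^2\le4\sum_{|m|\le m_0}|X(\psi^{(m)})|^2+2C\|z\|^2/m_0^2 .$$
Fix $m_0$ such that $2CC_3/m_0^2\le1/2$. Let $\mathcal Y$ be a finite sum of root spaces that contains $\mathcal Y_0$ and all the $\psi^{(m)}$. We regard $X$ and $Y$ as linear functionals on $\mathcal Y$, with any fixed norm. Then (7) gives, for some $r_1>0$,
$$\frac{dV}{d\tau}\le-r_1V+C|X|^2 .\tag{14}$$

*Step 2: the moments.* Without its errors, (12) is a linear system on $\mathcal Y$ that does not depend on $n$. On the root space of $m(m-1)>0$, its characteristic roots solve $s^2+4\beta s+4m(m-1)=0$, so they are stable. On $\mathcal Y_0$, the functional $Y$ decays and $J=(Y+4\beta X)|_{\mathcal Y_0}$ is constant. Hence its solutions with $J=0$ decay exponentially.

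Write the points of $\mathcal S$ as $q_j=(c_1+c_2\gamma_j)/\epsilon$. Then $\|q\|_*$ is uniformly equivalent to $|(c_1,c_2)|$. At such a point $Y=0$, and $J$ converges, as $n\to\infty$, to a nonzero multiple of the bilinear form of Lemma 6. So for large $n$, every state splits uniquely as
$$x=e+q,\qquad J(e)=0,\quad q\in\mathcal S,\quad\|e\|_*+\|q\|_*\le C\|x\|_* .\tag{15}$$
Adding a point of $\mathcal S$ to $x$ does not change $e$. Hence $\|e\|_*\le C\min_{q_0\in\mathcal S}\|x-q_0\|_*$.

*Step 3: contraction.* Let $e(\tau)$ solve (6), with $J=0$ and $\|e\|_*=1$ at time $\tau_0$. By (7), $\|e\|_*\le C_T$ on $[\tau_0,\tau_0+T]$. By Lemma 8, Step 2 and variation of constants,
$$|X|\le Ce^{-r_2(\tau-\tau_0)}+C_T(\epsilon+\eta)$$
on that interval, with $r_2>0$. Then (14) gives
$$\|e(\tau_0+T)\|_*\le Ce^{-r_3T}+C_T(\epsilon+\eta),$$
where $C$ and $r_3>0$ do not depend on $T$. We first choose $T$ large, and then $\epsilon$ and $\eta$ small, so that both parts of $e(\tau_0+T)$ in (15) have norm at most $1/4$.

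*Step 4: iteration.* Split the state at $\tau=0$, and split the remainder again at $T,2T,\dots$. Continue the part in $\mathcal S$ removed at $lT$ as an exact maneuver $q^{(l)}$, forwards and backwards in time. Let $\Delta$ be the minimum in (13). On $[kT,(k+1)T]$,
$$p=e^{(k)}+\sum_{l\le k}q^{(l)},\qquad\|e^{(k)}\|_*\le C4^{-k}\Delta,$$
and $\|q^{(l)}(lT)\|_*\le C4^{-l}\Delta$ for $l\ge1$.

In the coordinates of Step 2, an exact maneuver satisfies $dc_1/d\tau=vc_2$ and $dc_2/d\tau=(\kappa/\epsilon)c_2$. For small $\eta$, $|(c_1,c_2)|$ therefore changes by a factor of at most $2$ in time $T$. So $q=\sum_lq^{(l)}$ converges to an exact maneuver, and on $[kT,(k+1)T]$,
$$\|p-q\|_*\le C4^{-k}\Delta+C\sum_{l>k}4^{-l}2^{l-k}\Delta\le C'4^{-k}\Delta .$$
Since $\tau=t\max|\gamma|/N$, this is (13). $\square$

The maneuver $q$ depends linearly on $p(0)$, and it equals $p$ when $p(0)\in\mathcal S$. It therefore collapses to $c_2=0$ only for initial states in a complex hyperplane.

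**Proposition 10.** *Consider any law (1) on this ring with row sums at most $g$. Every command that it implements has $|v_j^*|\le g\max|\gamma'|$. If it implements the zero command and satisfies (13), with $r/N$ replaced by a rate $\rho$, then $\rho\le C_\gamma gC/N$ for large $n$.*

*Proof.* The first claim follows from $|z_j^*|\le\max|\gamma'|$. For the zero command $q$ is constant, and $\|\dot p\|\le2g\|p-q\|_*$. Integrating gives $\|p(0)-q\|\le2gC\|p(0)\|_*/\rho$. Take $p(0)=\overline{p^*}$, for which $\|p(0)\|_*=O(1)$. A Jordan curve does not lie on a line, so $\bar\gamma\notin\operatorname{span}\{1,\gamma\}$. Hence $\|p(0)-q\|$ is at least a constant times $N$. $\square$

### 5.2 Motion parameters design for the interior

We now consider followers on a general graph, each of them joined to some anchor by a path. Only the edges with at least one follower are used.

**Assumption A.** All these edges satisfy $|z_{ij}^*|\ge1$. For some $\Lambda\ge1$, there are $C^1$ weights $a_{ij}(\hat p)=a_{ji}(\hat p)>0$, defined for $\|\hat p-p^*\|_\infty\le1/\Lambda$, such that every $\log a_{ij}$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$ and
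$$\sum_{j\in\mathcal N_i}a_{ij}(\hat p)(\hat p_i-\hat p_j)=0\qquad\text{for every follower }i.\tag{16}$$

For example, call a triangulation *uniformly Delaunay* if its edges have lengths in $[1,\ell]$, its angles are at least $\theta_0>0$, and the two angles opposite to each inner edge add up to at most $\pi-\theta_0$. The sum of the cotangents of these two angles satisfies (16) at the inner vertices [20]. Then Assumption A holds with $\Lambda$ depending only on $\theta_0$.

Let $L_0$ be the grounded Laplacian of the weights $a_{ij}(p^*)$, and let $\xi$ be its signs from Lemma 4(a). The design evaluates the weights at a *virtual* shape, which is displaced sideways in proportion to the commanded velocity:
$$\hat p_i=p_i^*+\iota\xi_iv_i^*(t),\qquad a_{ij}=a_{ij}(\hat p(t)),\qquad\delta=1/N .$$
With $s_i$ given by (4) for these weights, follower $i$ applies
$$\dot p_i=-\frac{1}{\delta|s_i|+\iota s_i}\sum_{j\in\mathcal N_i}(a_{ij}-\mu_{ij})z_{ij},\qquad\mu_{ij}=a_{ij}\Big(\delta|\xi_i-\xi_j|\frac{v_i^*}{z_{ij}^*}-\iota\kappa\xi_j\Big).\tag{17}$$
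The motion parameters $\mu_{ij}$ are only of order $1/N$. Most of the velocity is produced by the symmetric weights $a_{ij}$.

**Theorem 11.** *Let Assumption A hold, and let the command be $\eta$-admissible with $\eta=1/(300\Lambda)$. Then (17) implements the command, and its row sums are at most $2$. If the anchors follow an exact maneuver $q$, then the error $e=p-q$ satisfies*
$$\|e(t)\|_{L_0}\le3\,\exp\Big(-\frac{t}{32N}\Big)\|e(0)\|_{L_0}.$$

*Proof.* We have $\xi_iv_i^*-\xi_jv_j^*=(\xi_i-\xi_j)v_i^*+\xi_j\kappa z_{ij}^*$. Thus (16) gives
$$-\sum_ja_{ij}z^*_{ij}=\iota s_iv_i^*+\iota\kappa\sum_ja_{ij}\xi_jz_{ij}^* .$$
Since $|s_i|=\sum_ja_{ij}|\xi_i-\xi_j|$, adding $\sum_j\mu_{ij}z_{ij}^*$ yields $(\delta|s_i|+\iota s_i)v_i^*$. So the command is implemented.

Let $L$ be the grounded Laplacian of the current weights, $d_i=\sum_ja_{ij}$, and $\Sigma=\operatorname{diag}\{|s_i|\}$. The weights stay within a factor $e^{1/300}$ of $a_{ij}(p^*)$. Hence
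$$\tfrac45d_i\le|s_i|\le2d_i,\qquad|\mu_{ij}|\le3\eta\delta a_{ij},\qquad|\dot a_{ij}|\le\Lambda\eta\delta a_{ij}.\tag{18}$$
This also bounds the row sums.

Let $D_0$ be the diagonal of $L_0$, and let $\lambda$ be the smallest eigenvalue of $D_0^{-1}L_0$. We claim that $\lambda\ge1/N^2$. Put $w_i=N^2-|p_i^*|^2\ge0$. By (16),
$$(L_0w)_i\ge\sum_ja_{ij}(p^*)|z_{ij}^*|^2\ge(D_0)_{ii}.$$
Pairing this with a nonnegative eigenvector for $\lambda$ gives $\lambda N^2\ge1$. It follows that $\delta^2\|x\|_\Sigma^2\le\frac52\|x\|_L^2$ for all $x$.

Define the average over the neighbors of the opposite sign,
$$(\Pi x)_i=\frac1{|s_i|}\sum_ja_{ij}|\xi_i-\xi_j|x_j .$$
Jensen's inequality gives $\|x-\Pi x\|_\Sigma\le2\|x\|_L$. The matrix $S\Pi$ has the entries $a_{ij}(\xi_i-\xi_j)$, so $H=\iota S\Pi$ is Hermitian. Moreover,
$$|x^HHx|=|\operatorname{Im}x^HS(x-\Pi x)|\le2\|x\|_\Sigma\|x\|_L .$$
Therefore the form
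$$V(x)=\|x\|_L^2-\tfrac\delta2x^HHx+\tfrac{\delta^2}2\|x\|_\Sigma^2$$
satisfies $\frac12\|x\|_L^2\le V(x)\le4\|x\|_L^2\le10\|x\|_\Sigma^2$.

Write $E=\|e\|_L^2$ and $\dot e=u+u'$, where $(\delta\Sigma+\iota S)u=-Le$ and $u'$ comes from the $\mu_{ij}$. The derivative of $V(e)$ has three contributions.

The first comes from $u$. Along $u$, the derivative of $E$ is $-2\delta\|u\|_\Sigma^2$. That of $e^HHe$ is
$$2\operatorname{Re}(\Pi e)^H(-\iota Su)=2E+2\delta\operatorname{Re}e^H\Sigma u+2\operatorname{Re}\,\iota(e-\Pi e)^HSu .$$
The terms $e^H\Sigma u$ cancel in the derivative of $V$, which is thus at most
$$-2\delta\|u\|_\Sigma^2-\delta E+2\delta\sqrt E\,\|u\|_\Sigma\le-\delta E/2 .$$

The second comes from $u'$. By (18) and the Cauchy–Schwarz inequality, $\|u'\|_\Sigma\le5\eta\delta\sqrt E$. So it is at most $2\sqrt{V(e)V(u')}\le64\eta\delta E$.

The third comes from the variation of the weights. We have $V=\sum_{\{i,j\}}a_{ij}V_{ij}$, where $V_{ij}=|e_i-e_j|^2$ if $\xi_i=\xi_j$, and
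$$V_{ij}=|e_i-e_j|^2+2\delta\operatorname{Im}\big(\bar e_i(e_j-e_i)\big)+\delta^2(|e_i|^2+|e_j|^2)$$
if $\xi_i=1=-\xi_j$. All the $V_{ij}$ are nonnegative, so this contribution is at most $\Lambda\eta\delta V\le4\Lambda\eta\delta E$.

In total, $\dot V\le-\delta E/4\le-\delta V/16$. The claim follows because $\sqrt8\,e^{1/300}<3$. $\square$

**Corollary 12.** *Let the ring of Theorem 9 be the boundary of a uniformly Delaunay triangulation. Let the ring apply (6), and let the inner vertices apply (17). There are positive $\eta,r,C$, depending only on $\gamma,\ell,\theta_0$, such that for large even $n$ and every $\eta$-admissible command, each solution satisfies*
$$\|p(t)-q(t)\|_\infty\le CN^4e^{-rt/N}\min_{q_0\in\mathcal S}\|p(0)-q_0\|_\infty$$
*for an exact maneuver $q$.*

*Proof.* By subtracting an exact maneuver and rescaling, we may assume that the minimum is attained at $q_0=0$ and equals $1$. Take $q$ from Theorem 9, with $r\le1/64$. On the ring $\|x\|_\infty\le CN\|x\|_*$, so the error there is at most $CNe^{-rt/N}$. The inner vertices lie in the convex hull of the ring, so their initial error is $O(N)$.

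There are $O(N^2)$ agents, their degrees are bounded, and the weights lie between two positive constants. Hence $\|x\|_\infty/(CN)\le\|x\|_{L_0}\le CN\|x\|_\infty$. By Theorem 11, the transition matrix of the followers over a time $t$ has $\infty$-norm at most $CN^2e^{-t/(32N)}$. The error of the ring enters as an input with gain at most $2$. Variation of constants gives the bound. $\square$

The design can be summarized as follows.

**Algorithm 13.**

1. Compute a Riemann map of the boundary curve, and from it $h$ and $\beta$. These do not depend on $n$.
2. Alternate the signs along the ring. For the interior, flip signs until no flip increases the weight of the cut.
3. For the current command, evaluate (6) on the ring and (17) in the interior.

## 6 Applications and comparisons

*Enclosing of a target.* The regular polygon of [2] can be solved exactly. Its normalized weights are $\omega_{j,j\pm1}=e^{\mp\iota\pi/n}/(2\cos(\pi/n))$, and the eigenvalues of $L$ are
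$$\mu_m=1-\frac{\cos((2m-1)\pi/n)}{\cos(\pi/n)},\qquad\text{so that}\quad\lambda=4\sin^2(\pi/n).$$
For even $n\ge6$, take $k_j=e^{(-1)^j\iota\varphi}$. These gains couple the modes $m$ and $m+n/2$, and the closed-loop eigenvalues solve
$$s^2+2s\cos\varphi+\mu_m(2-\mu_m)=0 .$$
With $\cos\varphi=\sqrt{\lambda(2-\lambda)}$, all the nonzero ones have real part at most $-\sqrt{\lambda(2-\lambda)}$.

| $n$ | spectral gap with $K=I$ | with rotated gains | ratio |
|---|---|---|---|
| 100 | $3.9\times10^{-3}$ | $8.9\times10^{-2}$ | 22 |
| 1000 | $3.9\times10^{-5}$ | $8.9\times10^{-3}$ | 225 |

The two laws use gains of the same modulus. For a general smooth curve, Theorem 9 with $v=0$ and $\kappa=\iota\eta/N$ makes the ring orbit a chosen point of the shape with a period of order $N$.

*Shaped consensus.* Take $v=0$ and $\kappa=-\eta'/N$, with $0<\eta'<\min\{\eta,r\}$. The error in (13) then decays faster than the formation shrinks. For initial states outside a hyperplane, the agents rendezvous with a time constant of order $N$ while they display the shape.

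*Traveling formation.* With $\kappa=0$, a ring of any large even size cruises at the same number of agent spacings per unit of time. It can also change its course in a time of order $N$. No weight has to grow with $N$, in contrast with the gain condition of [2].

*Costs.* In the example above, the fast modes have a frequency near one and a damping of order $\sqrt\lambda$. Hence delays, sampling periods and common phase errors must be small compared with $\sqrt\lambda$. By Proposition 2, any gains in (2) that reach the optimal rate with bounded overshoot must leave the sector $\cos(\arg k_i)\ge C\sqrt\lambda$, for a large enough $C$. The benefit of the rotation is therefore speed for a given bound on the control action, and not robustness to delays. The constants of Theorem 9 depend on the curve and are not explicit. As in [2], collisions and the final scale are not controlled.

## 7 Conclusions

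Rotating the gains of a Laplacian in opposite directions gives memoryless planar agents the square-root acceleration that is usually obtained with memory. With motion parameters that conserve the energy of the resulting waves, large even rings of any smooth shape converge and maneuver at the optimal orders, without leaders or a compass. Uniformly Delaunay interiors follow them with the same orders. Rings with an odd number of agents, boundaries with corners, and the removal of the polynomial prefactor in Corollary 12 remain open.
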